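# Limits of Spectrum Access through Threats with Multiple Secondary Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the multiple access game of Khalil and Ekici, in which $N$ secondary users threaten to eavesdrop on a primary user in order to obtain spectrum. For one secondary user, they showed that the Stackelberg equilibrium led by the primary user dominates the Nash equilibrium, and they asserted the same for every $N$ and every decoding order. We show that this extension is false, even for two identical secondary users with strong eavesdropper channels. When no eavesdropper channel is stronger than the primary channel, dominance does hold for secondary users with equal received powers and equal energy costs. However, for every fixed $\delta>0$, deciding whether it holds is coNP-hard when these parameters are only equal to within a factor $1+\delta$. The hardness concerns exact equilibria and binary-encoded data, and it holds under a decoding order that is optimal for the primary user. Under the same channel condition, the set of pure Nash equilibria has $\Theta(3^N)$ connected components in the worst case. In contrast, an optimal decoding order, previously thought to need a search over $N!$ orders, can be found with $O(N\log N)$ real-number operations for arbitrary parameters.

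**Index Terms**—Cognitive radio, Stackelberg games, physical layer security, successive interference cancellation, computational complexity.

## I. Introduction

In spectrum leasing, a Secondary User (SU) earns access by paying or helping a Primary User (PU). Khalil and Ekici [1] proposed a mechanism based on threats instead. A half duplex SU that cannot transmit profitably spends its time eavesdropping, so the PU has a reason to lower its power. With one SU, both players do at least as well when the PU announces its power first as they do at the Nash Equilibrium (NE). This *dominance* is the reason given in [1] for the SU to accept the role of follower.

Three statements are made in [1, Sec. VI] about several SUs. The Nash equilibria are described as challenging to characterize. Dominance is asserted for every decoding order [1, Lemma 6]. The optimal decoding order is derived for *uniform* SUs, which have equal received powers and equal energy costs, and is said to require a comparison of $N!$ orders in general. We know of no later work that settles these questions.

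Related questions have been studied in more expressive models. Deciding whether a normal form game has an NE with prescribed payoffs is NP-hard [2], [3]. With several followers, leadership can hurt the leader [4], and the leader's pessimistic problem is NP-hard [5]. The coincidence of Stackelberg and Nash equilibria in three-player security games is studied in [6]. Closest in technique, Sugishita and Carvalho [7] prove that bilevel linear programming is NP-complete with one leader variable, by making the follower extract the digits of that variable. We also use digit extraction, in the form of the greedy decoding of superincreasing sequences [8].

The reductions in these works design a payoff table or a linear program freely, so they do not apply to the game of [1]. There, the utilities are fixed Gaussian rate expressions, and each SU observes the others only through its total interference. The source of hardness is also different, since the leader's problem turns out to be easy.

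Our *contributions* are the following. Call the eavesdroppers *weak* if no eavesdropper channel is stronger than the primary channel.

- First, with weak eavesdroppers, the pure NEs form at most $3^{N+1}$ points and segments, and some games have exactly $3^{N-1}$ pure NEs (Theorem 1).
- Next, dominance holds if the eavesdroppers are weak and the SUs' interference tolerances do not increase along the priority order. Neither hypothesis can be dropped, so [1, Lemma 6] is false as stated (Theorem 2).
- Then, an optimal decoding order is computable with $O(N\log N)$ real-number operations (Theorem 3).
- Finally, our main result is that deciding dominance is coNP-hard, for exact equilibria and binary-encoded data. This holds with weak eavesdroppers, an optimal decoding order, and SUs that are uniform to within any fixed factor $1+\delta$ (Theorem 4).

Thus, with weak eavesdroppers, dominance always holds for uniform SUs, while for nearly uniform SUs it has no polynomial-time test unless P = NP.

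Section II states the model. Sections III and IV treat the Nash and Stackelberg games. Section V proves the lower bound, and Section VI concludes.

## II. Background

### A. The Multiple-User Eavesdropper Game

We use the game of [1, Sec. VI] in normalized form. We rescale the PU's power $P_0$ so that the primary channel gain is $1$, and multiply all utilities by $2\ln 2$. The PU chooses $y=1+P_0\in[1,y_{\max}]$. SU $i$ chooses the fraction $\alpha_i\in[0,1]$ of time in which it transmits, and eavesdrops for the remaining time. We say that it *transmits* if $\alpha_i=1$ and is *silent* if $\alpha_i=0$.

SU $i$ has received power $q_i=c_iP_i^{\max}>0$, energy cost $\beta_i>0$ and eavesdropper gain $b_i>0$. The eavesdroppers are weak if all $b_i\le1$. The *tolerance* of SU $i$ is $t_i=q_i/(2^{2\beta_i}-1)$. Unless stated otherwise, SUs are numbered by decreasing decoding priority. The noise plus interference seen by SU $i$, called its *level*, is then
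$$Y_i=y+\sum_{j<i}\alpha_jq_j .$$

Let $\gamma>0$ be the normalized power cost, $f(y)=\ln y-\gamma(y-1)$, and $h_i(s)=\ln(1+q_i/s)$. The utilities are
$$u_0=f(y)-\max_i\,(1-\alpha_i)\ln\bigl(1+b_i(y-1)\bigr),\tag{1}$$
$$u_i=\alpha_i\,[h_i(Y_i)-h_i(t_i)].\tag{2}$$
A term of the maximum in (1) is *active* if it attains the maximum. In the hardness result, $q_i,t_i,b_i,\gamma,y_{\max}$ are rationals written in binary.

### B. Equilibrium Concepts

In an NE, all players may randomize independently. Define the *effective level* $\hat Y_i$ by $h_i(\hat Y_i)=\mathbb E\,h_i(Y_i)$. The function $h_i$ is strictly decreasing, and $Y_i$ is independent of $\alpha_i$. Hence, at an NE, SU $i$ transmits if $\hat Y_i<t_i$ and is silent if $\hat Y_i>t_i$. Its expected utility is
$$[h_i(\hat Y_i)-h_i(t_i)]^+.\tag{3}$$

In the Stackelberg game, the PU announces $y$. A *response* to $y$ is a vector $\alpha$ with $\alpha_i=1$ whenever $Y_i<t_i$ and $\alpha_i=0$ whenever $Y_i>t_i$. In the *canonical* response, every indifferent SU is silent. As in [1], the leader guards against the worst response:
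$$V(y)=\min_{\alpha\text{ a response to }y}u_0(y,\alpha),\qquad \bar u_0=\sup_yV(y).$$
The supremum need not be attained, so we take limits of the $\epsilon$-Stackelberg equilibria of [1].

**Definition 1.** A *Stackelberg outcome* is a limit of pairs $(y^{(n)},\alpha^{(n)})$, where $\alpha^{(n)}$ is a response to $y^{(n)}$ and $V(y^{(n)})\to\bar u_0$. It *dominates* an NE if it gives every SU at least its expected utility at that NE. The game has the *dominance property* if every Stackelberg outcome dominates every NE.

Outcomes exist by compactness. In an outcome $(y,\alpha)$, the vector $\alpha$ is a response to $y$, so no SU has negative utility. Each of our counterexamples to dominance exhibits an NE that *no* outcome dominates.

## III. Multiple-User Nash Game

We begin with the structure of the PU's best response.

**Lemma 1.** Let the eavesdroppers be weak, and fix any mixed strategies of the SUs. Then $\mathbb E u_0$ is concave in $y$ and has a unique maximizer. If also $b_e=1$ and $b_i\le b$ for all $i\ne e$, then:

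1. If SU $e$ is silent, the maximizer is $y=1$.
2. If SU $e$ transmits, the right derivative of $\mathbb Eu_0$ is at least $1/y-\gamma-b$.
3. For $y\ge3$, both one-sided derivatives of $\mathbb Eu_0$ are within $b$ of $\mathbb E\alpha_e/y-\gamma$.

*Proof.* We have $b_i/(1+b_i(y-1))\le1/y$, with equality only if $b_i=1$. By the second derivative, the function
$$f(y)-(1-\alpha_i)\ln(1+b_i(y-1))$$
is therefore strictly concave unless $b_i=1$ and $\alpha_i=0$. In that case it equals $-\gamma(y-1)$, and so does $u_0$. Since $u_0$ is the minimum of these functions, it is either strictly concave or equal to $-\gamma(y-1)$. The same holds for $\mathbb Eu_0$. This gives the first claim and item 1.

A one-sided derivative of the maximum in (1) is the derivative of an active term. Every term $i\neq e$ has derivative in $[0,b]$, which gives item 2. Term $e$ has derivative $(1-\alpha_e)/y$. If another term is active at $y\ge3$, then $1-\alpha_e\le(1-\alpha_e)\ln y\le by$, so $(1-\alpha_e)/y$ also lies in $[0,b]$. Taking expectations gives item 3. ∎

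In particular, with weak eavesdroppers the PU does not randomize at any NE. The following theorem determines the worst-case size of the pure equilibrium set up to a constant factor.

**Theorem 1.** With weak eavesdroppers, the set of pure NEs is a union of at most $3^{N+1}$ points and line segments. For every $N\ge2$, some game with weak eavesdroppers has exactly $3^{N-1}$ pure NEs.

*Proof.* Fix one of the $3^N$ sign patterns of $(Y_i-t_i)_i$. It determines $\alpha_i$ for every SU that is not indifferent. If no SU is indifferent, Lemma 1 leaves at most one NE.

Otherwise, let $k_1<\dots<k_s$ be the indifferent SUs. The equation $Y_{k_1}=t_{k_1}$ determines $y$, and the equations $Y_{k_{j+1}}=t_{k_{j+1}}$ successively determine $\alpha_{k_j}$. Only $\alpha_{k_s}$ is free, and the pattern confines it to an interval.

If $y=1$, the PU's optimality condition is $\max_i(1-\alpha_i)b_i\ge1-\gamma$, which defines an interval. If $y>1$, split the range of $\alpha_{k_s}$ according to whether term $k_s$ of (1) is below, equal to, or above the maximum of the other terms. By concavity, optimality of $y$ is a local condition. On the first part it does not depend on $\alpha_{k_s}$. The second part is at most a point. On the third part it is a linear equation or inequality in $\alpha_{k_s}$. Each pattern thus contributes at most three points or segments.

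For the example, let $U=2^{N+1}$ and
$$q_i=2^{N-i},\quad t_i=U-q_i,\quad y_{\max}=U,\quad\gamma=\frac1{2U},\quad b_N=1,\quad b_i=b=\frac1{4U}\ \ (i<N).$$
Consider a pure NE. If $Y_N>t_N$, Lemma 1 gives $y=1$, so $Y_N<2^N<t_N$. If $Y_N<t_N$, it gives $y=U>t_N$. Both are contradictions, so $Y_N=U-1\in(t_{N-1},U)$.

Given $Y_{i+1}\in(t_i,U)$, exactly three pairs $(Y_i,\alpha_i)$ are consistent with a best response of SU $i$:
$$(Y_{i+1},0),\qquad(Y_{i+1}-q_i,1),\qquad\bigl(t_i,(Y_{i+1}-t_i)/q_i\bigr).$$
Each has $Y_i\in(U-2q_i,U)$, which is $(t_{i-1},U)$ when $i>1$. Working backwards gives exactly $3^{N-1}$ vectors $(y,\alpha_1,\dots,\alpha_{N-1})$, all with $U/2<y<U$.

It remains to determine $\alpha_N$. If a term $i<N$ were active, every active term would have derivative at most $b$, as in Lemma 1, and the PU would raise $y$. So only term $N$ is active, and stationarity forces $\alpha_N=\gamma y$. Conversely, this choice makes term $N$ larger than $1/2$, while the others are below $1/4$. Then $y$ is stationary and hence optimal. ∎

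## IV. Multiple-User Stackelberg Game

### A. Conditions for Dominance

An SU that is indifferent at an NE may transmit all the time at a Stackelberg outcome. This can harm a lower priority SU that has a larger tolerance and was earning a positive utility. The proof of [1, Lemma 6] does not cover this case. The next theorem gives a correct version and shows that its hypotheses are needed.

**Theorem 2.**

(a) If the eavesdroppers are weak and $t_1\ge\dots\ge t_N$, the game has the dominance property. This includes uniform SUs with weak eavesdroppers, in any order.

(b) Fix $(q_i,t_i)_i$ such that $1+\sum_{j<i}q_j<t_i$ for all $i$, so that all SUs transmit at zero primary power. If the tolerances are not non-increasing, there are $b_i\in(0,1]$, $\gamma$ and $y_{\max}$ for which some pure NE is dominated by no Stackelberg outcome.

(c) There is a game with two identical SUs and $b_1=b_2>1$ in which some NE is dominated by no Stackelberg outcome.

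*Proof.* (a) Take an NE, and let $y^*$ be the PU's action. Let $k\ge0$ be the largest index such that $y^*+\sum_{j<i}q_j<t_i$ for all $i\le k$. SUs $1,\dots,k$ transmit. Every $i>k$ has $Y_i\ge t_{k+1}\ge t_i$ and earns zero. In a response to any $y\le y^*$, SUs $1,\dots,k$ still transmit, at levels no higher than at the NE. It therefore suffices to show that every outcome has $y\le y^*$. We may assume $y^*<y_{\max}$.

Let $b=\max_{i>k}b_i$, with $b=0$ if $k=N$, and let $g(y)=f(y)-\ln(1+b(y-1))$. Then $V(y^*)\ge g(y^*)$. In the canonical response to $y>y^*$, every $i>k$ is silent. Indeed, either some $j\le k$ is silent and $Y_i\ge t_j\ge t_i$, or none is and $Y_i>t_{k+1}\ge t_i$. Hence $V(y)\le g(y)$ for $y>y^*$.

At the NE, every term of the maximum in (1) has derivative at most $b/(1+b(y^*-1))$. Optimality of $y^*$ then gives $g'(y^*)\le0$. Since $g$ is strictly concave or equals $-\gamma(y-1)$, it decreases strictly beyond $y^*$. So no sequence along which $V\to\bar u_0$ has a limit above $y^*$.

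(b) Let $e$ be the first index with $t_e<t_{e+1}$, and let $y^*=t_e-\sum_{j<e}q_j>1$. Choose $y_{\max}>y^*$, and choose $\gamma$ with
$$\gamma y^*<\min\{1/2,\ (t_{e+1}-t_e)/q_e\}.$$
Put $b_e=1$ and $b_i=b$ for $i\neq e$, where $b>0$ is small.

At $y^*$, the SUs before $e$ transmit and SU $e$ is indifferent. Let $\alpha_e=\gamma y^*$, and let the later SUs respond. For small $b$ only term $e$ is active, so $y^*$ is stationary and this profile is an NE. In it, SU $e+1$ has a level below both $t_{e+1}$ and $t_e+q_e/2$.

For $y\ge y^*$, SU $e$ is silent in the canonical response, as in (a), so $V(y)\le0$. For $y<y^*$, SUs $1,\dots,e$ transmit and $f(y)-by^*\le V(y)\le f(y)$. The function $f$ increases strictly from $0$ on $[1,y^*]$. Thus, for small $b$, every outcome has $\alpha_1=\dots=\alpha_e=1$ and $y>y^*-q_e/2$. The level of SU $e+1$ then exceeds $t_e+q_e/2$, so it earns strictly less than at the NE.

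(c) Let $q_i=1$, $t_i=3$, $b_i=5$, $y_{\max}=5$, and
$$w=\frac{\ln4-3/4}{2\ln4-15/16}\approx0.347,\qquad\gamma=\frac14-\frac{5w}{16}\approx0.142.$$
Against $\alpha=(1,1-w)$, the PU's utility is $\phi(y)=f(y)-w\ln(5y-4)$. It satisfies $\phi(1)=\phi(4)=\phi'(4)=0$. The sign of $\phi'$ is that of a concave quadratic, whose other root lies in $(1,4)$ by Rolle's theorem. So both $1$ and $4$ maximize $\phi$.

Let the PU play $1$ with probability $p=\ln(10/9)/\ln(5/4)\approx0.472$, and $4$ otherwise. Then $p\ln\frac32+(1-p)\ln\frac65=\ln\frac43$, so SU 2 is indifferent. SU 1 earns $p\ln2+(1-p)\ln\frac54-\ln\frac43>0.15$. This is an NE.

For $y<2$, both SUs transmit and $V=f$ is increasing. For $y\ge2$, the canonical response has a silent SU, so $V(y)<0$. The only outcome is $(2,(1,1))$, where SU 1 earns $\ln\frac98<0.12$. ∎

**Remark 1.** The PU itself can lose an unbounded amount by leading, even if it chooses the order. For $\tau>1$, take $b_1=b_2=1$, $q_1=q_2=4\tau$, $t_1=\tau$, $t_2=4\tau$, $\gamma=1/(2\tau)$ and $y_{\max}=2\tau$. The profile $(\tau,(\frac12,1))$ is an NE with $u_0>\frac12(\ln\tau-1)$. In either order, the canonical response always has a silent SU, so $\bar u_0=0$.

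### B. Optimal Decoding Order

In this subsection only, we number the SUs so that $b_1\ge\dots\ge b_N$, and put $b_{N+1}=0$. Let $d_i=t_i+q_i$. The condition $Y_i<t_i$ says that a job of length $q_i$, started at time $Y_i$, ends before the due date $d_i$. A given set of SUs is therefore best arranged by Jackson's earliest due date rule [9]. The same rule is known for uplink decoding under rate constraints [10], [11, Prop. 2]. What remains is to select the set and the power.

Let $\preceq$ be a total order of the SUs by non-decreasing $d_i$. Put $D_0=\infty$ and
$$D_k=\min_{i\le k}\Bigl(d_i-\sum_{j\le k,\ j\preceq i}q_j\Bigr),\qquad g_k(y)=f(y)-\ln\bigl(1+b_{k+1}(y-1)\bigr).$$

**Theorem 3.** For arbitrary parameters, the maximum of $\bar u_0$ over all decoding orders is
$$\max_{0\le k\le N,\ D_k>1}\ \ \max_{1\le y\le\min\{D_k,\,y_{\max}\}}g_k(y).\tag{4}$$
It is attained by giving the highest priorities to SUs $1,\dots,k$ in the order $\preceq$, where $k$ maximizes (4). The value and the order can be computed with $O(N\log N)$ arithmetic operations, comparisons, square roots and logarithms.

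*Proof.* Fix any order and any $y$. Let $k$ be the largest index such that SUs $1,\dots,k$ transmit in the canonical response. Then $V(y)\le g_k(y)$. For $i\le k$, let $l$ be the lowest priority member of $J=\{j\le k:j\preceq i\}$. Since $l$ transmits,
$$y+\sum_{j\in J}q_j\le Y_l+q_l<d_l\le d_i.$$
Thus $y<D_k$, and (4) is an upper bound.

In the stated order, SUs $1,\dots,k$ transmit in every response to $y<D_k$, so $V(y)\ge g_k(y)$. Continuity of $g_k$ gives equality.

For the computation, take a balanced binary tree whose leaves are in the order $\preceq$. An empty leaf holds $(0,\infty)$, and an inserted SU holds $(q_i,t_i)$. A node whose children hold $(s,\mu)$ and $(s',\mu')$ holds $(s+s',\min\{\mu,\mu'-s\})$. After SUs $1,\dots,k$ are inserted, the second entry at the root is $D_k$. Each insertion costs $O(\log N)$. Each inner maximum in (4) is attained at an endpoint or at a root of a polynomial of degree at most two. ∎

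## V. The Case of Nearly Uniform Parameters

We now show that no efficient criterion extends Theorem 2(a) exactly to nearly uniform SUs, unless P = NP. We reduce from SUBSET SUM, which is NP-complete [12]. An instance consists of positive integers $v_1,\dots,v_n$ and $v\le\sum_kv_k$. A solution is a set $S$ with $\sum_{k\in S}v_k=v$.

The idea is that an NE reads the PU's power twice. A first block of SUs, followed by an indifferent SU $e$, forces the power to encode a subset. The PU's optimality condition then forces $\alpha_e\approx\gamma y$. The interference of SU $e$ therefore passes a scaled copy of the power to a second block, which checks the sum of the subset.

### A. Construction

Fix $\delta>0$, and let $C$ be a sufficiently large integer depending only on $\delta$. All constants in $O(\cdot)$ are absolute. Put
$$M=1+\sum_kv_k,\qquad m_k=2^kM+v_k,\qquad Z=2^{n+1}M,\qquad K=CZ.$$
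Then $m_k>\sum_{l<k}m_l$, $\sum_km_k<Z$, and $K$ is an even multiple of $M$. Let $L$ be the least integer with $2^LM\ge2nK$, and put
$$N=2n+2L+4,\qquad R=2NK,\qquad T=R^4,\qquad\lambda=K/T,\qquad b=R^{-9}.$$
Set $y_{\max}=T$ and $\gamma=1/T$. Note that $R\ge C$ and $\lambda2^{L+1}M<1$.

A *stage* with base $B$, weight $m\in(0,Z)$ and cut $\theta\in(0,Z)$ consists of two consecutive SUs with
$$(q,t)=(K+m,\ B+\theta)\qquad\text{and}\qquad(q,t)=\Bigl(K,\ B+\frac{K-1}2\Bigr).$$
Its *exit base* is $B+K+m$. In a block of stages, each exit base is the base of the next stage.

Suppose the first SU has level $B+z$, where the *offset* $z$ lies in $[0,2Z]$. If $z<\theta$, the first SU transmits and the second is silent. If $z>\theta$, the first is silent and the second transmits. In both cases the level of the second SU differs from its tolerance by at least $1$. Measured from the exit base, the new offset is
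$$z\ \ \text{ if }z<\theta,\qquad\qquad z-m\ \ \text{ if }z>\theta.\tag{5}$$

The SUs, in order of priority, are as follows.

1. *First block.* Stages $k=n,\dots,1$ have weight $m_k$ and cut $m_k-\frac12$. The first base is $B_0=T-2Z$, and the last exit base is $B_1=B_0+nK+\sum_km_k$.
2. *SU $e=2n+1$* has $(q_e,t_e)=(K,B_1)$.
3. *Second block.* Stages $k=L,\dots,0$ have weight $\lambda2^kM$ and cut $\lambda(2^kM-\frac14)$. The first base is $B_2=B_1+\lambda(B_0+v-2^LM)$. Call the last exit base $B_3$.
4. *SU $N$* has $(q_N,t_N)=(K,B_3+\lambda/4)$.

Finally, $b_e=1$ and $b_i=b$ for $i\ne e$. All data are rational and computable in polynomial time.

We have $K\le q_i\le K+Z$ and $\sum_iq_i\le R$. Each difference $t_{i+1}-t_i$ is $K/2+O(Z)$, except for $t_{e+1}-t_e=K-\lambda(2Z-v+\frac14)$. Also $T-2Z<t_1<T$. Hence, for large $C$,
$$K/4<t_{i+1}-t_i<q_i,\qquad|t_i-T|\le R.\tag{6}$$

### B. Equilibrium Analysis

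Let $\bar y=t_N-\sum_{j<N}q_j$. The first lemma solves the Stackelberg game.

**Lemma 2.** The constructed order is the optimal order given by Theorem 3. Its only Stackelberg outcome is $(\bar y,(1,\dots,1))$, at which $u_N=0$.

*Proof.* By (6), $d_{i+1}-d_i>K/4-Z>0$, so the SUs are in due date order. Also by (6), $t_i-\sum_{j<i}q_j$ decreases in $i$. Hence $D_N=\bar y$ and $T-2R\le\bar y<T$.

For $y<\bar y$, all SUs transmit and $V(y)=f(y)$. Since $f'(y)=(T-y)/(yT)$, the function $f$ increases strictly on $[1,T]$, and
$$f(T)-f(\bar y)=O(R^2/T^2)=O(R^{-6}).$$
For $y\ge\bar y$, the canonical response has a silent SU. Since $\ln(1+b(\bar y-1))\ge R^{-5}/2$,
$$V(y)\le f(y)-\ln(1+b(y-1))\le f(T)-R^{-5}/2<f(\bar y).$$
This identifies the outcome, in which $Y_N=t_N$. The same bounds give $g_k(y)<f(\bar y)$ for all $k<N$ and $y\in[1,T]$. So $k=N$ is the only maximizer of (4). ∎

The second block computes a remainder.

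**Lemma 3.** Let $y=B_0+z$ with $z\in\frac12\mathbb Z$ and $-nK\le z\le Z$. Let $r\in[0,M)$ be the remainder of $z-v$ modulo $M$. If $Y_{e+1}=B_1+\lambda y$ and the second block plays best responses, then $Y_N=B_3+\lambda r$. Moreover, $|Y_i-t_i|\ge\lambda/4$ for $e<i<N$.

*Proof.* We have $Y_{e+1}=B_2+\lambda\zeta$, where $\zeta=z-v+2^LM\in[0,2^{L+1}M)$. We claim that stage $k$ is entered with offset $\lambda(\zeta\bmod2^{k+1}M)$. This holds for $k=L$. Such an offset is a multiple of $\lambda/2$. It is therefore at least $\lambda/4$ away from the cut, and it exceeds the cut exactly when it is at least $\lambda2^kM$. By (5), the next offset is $\lambda(\zeta\bmod2^kM)$. The claim follows by induction, and the final offset is $\lambda r$. ∎

To cover equilibria in which SUs randomize, we approximate the effective level by
$$W_i=\mathbb EY_i-\operatorname{Var}(Y_i)/T.$$
For deterministic $y$, independence gives
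$$W_{i+1}=W_i+q_i\,\mathbb E\alpha_i-q_i^2\operatorname{Var}(\alpha_i)/T.\tag{7}$$

**Lemma 4.** If the PU plays a fixed $y\in[T-R,T]$, then $\hat Y_i=W_i+O(\lambda/R)$ for all $i$ and all mixed strategies of the SUs.

*Proof.* The values of $Y_i$, their mean $\mu$, and $\hat Y_i$ all lie in $[y,y+R]$. On this interval,
$$h_i'(s)=-\frac{q_i}{s(s+q_i)}=-\frac{q_i}{T^2}\bigl(1+O(R/T)\bigr),$$
$$h_i''(s)=\frac{q_i(2s+q_i)}{s^2(s+q_i)^2}=\frac{2q_i}{T^3}\bigl(1+O(R/T)\bigr).$$
Consider the identity $h_i(\hat Y_i)-h_i(\mu)=\mathbb Eh_i(Y_i)-h_i(\mu)$. Applying the mean value theorem on the left and Taylor's theorem on the right gives
$$\mu-\hat Y_i=\frac{\operatorname{Var}(Y_i)}T\bigl(1+O(R/T)\bigr).$$
Since $\operatorname{Var}(Y_i)\le R^2$, the error is $O(R^3/T^2)$. Finally, $R^3/T^2=R^{-5}\le\lambda/R$. ∎

The next lemma constrains all Nash equilibria.

**Lemma 5.** At every NE, pure or mixed, the PU plays some $y=B_0+z$ with $-nK\le z\le Z$. Either $z\in\mathbb Z+\frac12$, or $z$ is an integer congruent modulo $M$ to $\sum_{k\in S}v_k$ for some $S$. With $r$ as in Lemma 3,
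$$W_N=B_3+\lambda r+O(\lambda/R).$$

*Proof.* By Lemma 1, the PU plays a single action $y=B_0+z$, and $z\le2Z$ because $y\le T$.

*Step 1: SU $e$ is indifferent.* If $\hat Y_e>t_e$, then SU $e$ is silent. Lemma 1 gives $y=1$, so $Y_e\le1+R<t_e$, a contradiction. Hence $\hat Y_e\le t_e$.

If $z>Z$, then by (5) every stage of the first block subtracts its weight. This gives $Y_e=B_1+z-\sum_km_k>t_e$, which was just excluded. So $z\le Z$, that is, $y\le T-Z$.

If $\hat Y_e<t_e$, then SU $e$ transmits. The PU's right derivative is then at least $1/y-1/T-b\ge Z/T^2-b>0$, again a contradiction. Thus $\hat Y_e=t_e$.

Since $\hat Y_e\le y+2nK+\sum_km_k$, we obtain $z\ge-nK$. So $y\ge T-R$, and $y$ is an interior maximizer. Item 3 of Lemma 1 yields
$$|\mathbb E\alpha_e-y/T|\le bT=R^{-5}.\tag{8}$$

*Step 2: the form of $z$.* Let $i\le e$ be the first SU with $\hat Y_i=t_i$. All earlier SUs play $0$ or $1$ deterministically, so $y=t_i-\sum_{j<i}\alpha_jq_j$. In the first block, the $q_j$ are integers and the tolerances lie in $\mathbb Z+\frac12$. If $i<e$, it follows that $z\in\mathbb Z+\frac12$. If $i=e$, then
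$$z=nK+\sum_km_k-\sum_{j<e}\alpha_jq_j\equiv\sum_{k\in S}v_k\pmod M,$$
where $S$ is the set of stages of the first block whose first SU is silent.

*Step 3: the second block.* Lemma 4 gives $W_e=B_1+O(\lambda/R)$. By (8), $K\,\mathbb E\alpha_e=\lambda y+O(\lambda/R)$. Also,
$$\operatorname{Var}(\alpha_e)\le\mathbb E(1-\alpha_e)^2\le1-\mathbb E\alpha_e=O(R/T),$$
so $K^2\operatorname{Var}(\alpha_e)/T=O(R^3/T^2)$. Hence (7) gives
$$W_{e+1}=B_1+\lambda y+O(\lambda/R).$$

Compare the NE with the deterministic run of Lemma 3, whose levels we denote by $Y_i^\circ$. Suppose that SUs $e+1,\dots,i-1$ play as in that run. By (7), $W_i-Y_i^\circ$ equals $W_{e+1}-Y^\circ_{e+1}$, so the error does not accumulate. Lemma 4 gives $\hat Y_i=Y_i^\circ+O(\lambda/R)$. For $i<N$ we have $|Y_i^\circ-t_i|\ge\lambda/4$, so for large $C$, SU $i$ also plays as in the run. By induction, $W_N=Y_N^\circ+O(\lambda/R)$. ∎

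### C. The Lower Bound

These lemmas combine to give the main result.

**Theorem 4.** Fix $\delta>0$. Every SUBSET SUM instance can be mapped in polynomial time to a game with the following properties.

1. The eavesdroppers are weak, and $q_i/q_j\le1+\delta$ and $\beta_i/\beta_j\le1+\delta$ for all $i,j$.
2. The decoding order maximizes $\bar u_0$. The Stackelberg outcome is unique, and all SUs transmit in it.
3. If the instance has no solution, this outcome dominates every NE, pure or mixed.
4. If the instance has a solution, some pure NE gives SU $N$ strictly more than this outcome does.

Consequently, deciding the dominance property is coNP-hard on games satisfying items 1 and 2, whether all NEs or only pure NEs are considered.

*Proof.* We have $q_i/q_j\le1+1/C$, and (6) gives $t_i/t_j=1+O(R^{-3})$. The cost $\beta_i=\frac12\log_2(1+q_i/t_i)$ is an increasing concave function of $q_i/t_i$ that vanishes at $0$. Hence $\beta_i/\beta_j\le(1+1/C)(1+O(R^{-3}))$. Item 1 follows for large $C$. Item 2 is Lemma 2.

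For item 3, take any NE and apply Lemma 5. Suppose $r=0$. Then $z$ is an integer, and $\sum_{k\in S}v_k\equiv v\pmod M$ for some $S$. Both sides lie in $[0,M)$, so $S$ is a solution, contrary to assumption. Therefore $r\ge\frac12$ and
$$W_N\ge t_N+\lambda/4-O(\lambda/R).$$
At the Stackelberg outcome, SU $i$ has level $\bar Y_i=t_N-\sum_{i\le j<N}q_j\le t_i$. By (7), $W_{j+1}-W_j\le q_j$ for every $j$. Together with Lemma 4, this gives
$$\hat Y_i\ge W_N-\sum_{i\le j<N}q_j-O(\lambda/R)\ge\bar Y_i+\lambda/4-O(\lambda/R)>\bar Y_i.$$
By (3), SU $i$ earns at most $h_i(\bar Y_i)-h_i(t_i)$ at the NE. This is its utility at the outcome.

For item 4, let $S$ be a solution. Put $z=\sum_{k\in S}m_k<Z$ and $y=B_0+z$. Let $\alpha_e=y/T$, and let all other SUs play best responses. Since $m_k\ge1+\sum_{l<k}m_l$, rule (5) shows that the first block subtracts exactly the weights $m_k$ with $k\in S$. Thus $Y_e=t_e$, and $\alpha_e$ is a best response.

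Term $e$ of (1) equals $(1-y/T)\ln y>Z/T>bT$, so it is the only active term. For $y'$ near $y$, the PU's utility is therefore $\alpha_e\ln y'-(y'-1)/T$, which is stationary at $y'=y$. By concavity, the profile is an NE.

In this NE, $Y_{e+1}=B_1+\lambda y$ and $z\equiv v\pmod M$. Lemma 3 gives $Y_N=B_3<t_N$. So SU $N$ earns a positive utility, while it earns zero at the Stackelberg outcome. ∎

**Remark 2.** The same games show that it is NP-hard to decide whether a given SU earns a positive utility at some NE.

**Remark 3.** The reduction uses numbers of exponential magnitude and utility differences that are exponentially small. It rules out an exact polynomial-time criterion for dominance unless P = NP. We do not claim strong hardness, or hardness for approximate equilibria with a fixed error.

## VI. Conclusion

We examined how far the threat mechanism of [1] extends to several secondary users. The leader's problem, including the choice of decoding order, is solvable with nearly linearly many operations. The guarantee that the followers lose nothing by following is much more limited. It holds for weak eavesdroppers and non-increasing tolerances, and it can fail when either condition is removed. With weak eavesdroppers it always holds for uniform secondary users, but deciding it exactly is coNP-hard for users within any fixed factor $1+\delta$ of uniform, even under an optimal decoding order. Whether approximate dominance can be decided efficiently remains open.
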